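# On the Selection of an Activation Function for Infinitely Deep Networks of Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Random feedforward networks are expected to forget the geometry of their inputs as they get deeper. Keeping the correlation function close to the identity on the edge of chaos, as proposed by Hayou et al. (2018), delays this loss. However, even a linear network collapses once its depth is much larger than its width. We show that a suitable activation function prevents the collapse at all depths.

Any non-constant Lipschitz activation can be modified on an arbitrarily small neighbourhood of zero so that the following holds. In a plain network of width $n$ with i.i.d. Gaussian weights of a suitable variance, the correlation between two normalized inputs is within $n^{-1/8+o(1)}$ of a fixed non-degenerate kernel at every depth $L\ge n^{4/5}$, however large. The activation depends on neither the width, the depth nor the input dimension. Up to scale and an additive constant, every kernel of a wide shallow network can be approximated in this way. The normalized output converges to a Gaussian process, and its rescaled tangent kernel converges to the same kernel. The proof shows that a random network can record a sketch of its input in the digits of its log-variance and read it back indefinitely.

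## 1 Introduction

A network with i.i.d. Gaussian weights is both the starting point of training and the usual Bayesian prior. In either role, its last layer should retain the geometry of the inputs. Poole et al. (2016) and Schoenholz et al. (2017) found that, at infinite width, correlations forget their initial value exponentially fast except on the edge of chaos (EOC). Hayou et al. (2018) proved that ReLU correlations degenerate on the EOC as well, at rate $l^{-2}$. They then searched for activation functions giving deeper propagation and richer priors. Smooth activations improve the rate to $l^{-1}$ (Hayou et al., 2019).

At infinite width, non-degenerate limits can now be obtained by making the activation more linear as the depth grows (Martens et al., 2021), or by working at zero bias (Roberts et al., 2022; Combette et al., 2026). At finite width $n$ there is a second obstacle. Each layer perturbs the correlation by about $n^{-1/2}$, and these errors reach order one at depth $L\asymp n$. The closest result to ours is due to Li et al. (2022). They use a width-dependent activation, require $L/n$ to stay bounded, and obtain a random limiting kernel; see also Li and Nica (2024).

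As $L\to\infty$, even a linear network maps any two inputs to nearly parallel vectors (Bougerol and Lacroix, 1985). To our knowledge, all known ways of keeping correlations non-degenerate when $L\gg n$ change the model. They use orthogonal weights (Saxe et al., 2014), batch normalization (Daneshmand et al., 2020) or residual connections (Hayou and Yang, 2023).

We make two contributions. First, we show that an activation function alone is enough, with no upper bound on the depth (Proposition 2). The variance must then leave every compact subset of $(0,\infty)$ (Proposition 1). Second, we deduce that such networks can reproduce the geometry of any wide shallow network, and we identify their prior and their tangent kernel (Propositions 3 and 4).

Three ingredients have precedents. Maiorov and Pinkus (1999) place many functions on disjoint parts of one activation. Siegelmann and Sontag (1995) store data in the digits of a real number. Johnson and Lindenstrauss (1984) recover distances from random projections. The first two constructions choose the weights. Here the weights are random, and the activation function has no access to them. All proofs are in the Appendix.

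## 2 On correlations at finite width and their stability

### 2.1 Setup and notations

All layers have width $n$. For an input $a\in\mathbb R^d$, let
$$
y^1(a)=\frac{\sigma_w}{\sqrt d}G^1a+B^1,\qquad y^{l+1}(a)=\frac{\sigma_w}{\sqrt n}G^{l+1}\phi(y^l(a))+B^{l+1}.
$$
The entries of $G^l$ are $\mathcal N(0,1)$, those of $B^l$ are $\mathcal N(0,\sigma_b^2)$, and all are independent. Let $\mathcal F_l$ be generated by the first $l$ layers. Given $\mathcal F_{l-1}$, the coordinates $y^l_i(\cdot)$ are i.i.d. centred Gaussian processes with covariance $q^l_{ab}$, where
$$
q^1_{ab}=\sigma_b^2+\frac{\sigma_w^2}{d}\langle a,b\rangle,\qquad q^{l+1}_{ab}=\sigma_b^2+\frac{\sigma_w^2}{n}\sum_{i=1}^n\phi(y^l_i(a))\phi(y^l_i(b)).
$$
Write $q^l_a=q^l_{aa}$. The correlation and the normalized pre-activation are
$$
c^l_{ab}=\frac{q^l_{ab}}{\sqrt{q^l_aq^l_b}},\qquad g^l(a)=\frac{y^l(a)}{\sqrt{q^l_a}},
$$
both set to zero if a variance vanishes. Inputs lie on the sphere $\mathbb S=\{a:q^1_a=1\}$. When $\sigma_b=0$, $c^1_{ab}$ is the cosine of the angle between $a$ and $b$.

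Let $Z,Z_c$ be jointly Gaussian standard variables with correlation $c$, and write $\|\psi\|_2^2=\mathbb E[\psi(Z)^2]$.

**Definition 1.** The correlation function of $\psi$ is $f_\psi(c)=\mathbb E[\psi(Z)\psi(Z_c)]/\|\psi\|_2^2$. We denote by $\mathcal K$ the set of functions $\sum_{k\ge0}a_kc^k$ on $[-1,1]$ with $a_k\ge0$ and $\sum_ka_k=1$.

By the Hermite expansion, $\mathcal K$ is exactly the set of correlation functions (Daniely et al., 2016). It is also the set of continuous isotropic correlation kernels that are valid on spheres of every dimension (Schoenberg, 1942). It is closed under uniform limits, and the Cauchy–Schwarz inequality gives
$$
\|f_\psi-f_{\tilde\psi}\|_\infty\le4\|\psi-\tilde\psi\|_2/\|\tilde\psi\|_2.\tag{1}
$$

### 2.2 Limiting behaviour when the variance is stable

Initializations are normally chosen to keep the variance of order one. At finite width, this forces the network to forget.

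**Proposition 1.** *Let $\phi$ be measurable and let $(\sigma_b,\sigma_w)$ be arbitrary. Let $Q^l$ and $\tilde Q^l$ be the $2\times2$ matrices $(q^l_{ab})$ of two pairs of inputs. Suppose that for every $l_0\le l<L$, each matrix has its eigenvalues in $[1/M,M]$ with probability at least $1-\eta$. Then the total variation distance between the laws of $Q^L$ and $\tilde Q^L$ is at most*
$$
2\eta+\exp\big(-(L-l_0)M^{-2n}\big).
$$

Thus, if two correlations are to stay concentrated near different values in $(-1,1)$ at all large depths, the log-variances cannot remain tight. We will use their unbounded range as a memory.

## 3 Beyond the edge of chaos

### 3.1 Power activation functions

For $p\in[0.9,1.1]$, let
$$
\psi_p(z)=\frac{\operatorname{sign}(z)|z|^p}{(\mathbb E|Z|^{2p})^{1/2}}.
$$
The direction of the vector $\psi_p(e^\rho g)$ does not depend on $\rho$. The logarithm of its root mean square is
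$$
p\rho+\zeta,\qquad \zeta=\tfrac12\log\Big(\frac1n\sum_{i=1}^n\psi_p(g_i)^2\Big).\tag{2}
$$

**Lemma 1.** *Uniformly in $c\in[-1,1]$ and $p\in[0.9,1.1]$:*

*(i) $|f_{\psi_p}(c)-c|+|f_{\psi_p}'(c)-1|\le C(p-1)^2$;*

*(ii) $\operatorname{Cov}(\psi_p(Z)^2,\psi_p(Z_c)^2)=2c^2+O(|p-1|)$.*

By (ii), the noises $\zeta$ of two inputs have correlation close to $c^2$, so they carry information about the angle. They have size $n^{-1/2}$ and must be amplified before they can be stored.

A sequence of $T$ layers with $p=e^{\theta}$ amplifies them by $e^{\theta T}$. By (i), it moves the infinite-width correlation by only $O(\theta^2T)$. A large amplification can therefore be obtained with a small distortion.

### 3.2 Activation functions with memory

**Proposition 2 (Main Result).** *Let $\phi_0\not\equiv0$ be Lipschitz and let $\delta>0$. There exist $\sigma_w>0$, a Lipschitz function $\phi$ and $h\in\mathcal K$ with the following properties.*

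*(i) $\phi=\phi_0$ outside $(-\delta,\delta)$. If $\phi_0$ is $C^\infty$ away from $0$, then $\phi$ is $C^\infty$.*

*(ii) $\|h-f_{\phi_0}\|_\infty\le\delta$.*

*(iii) Take $\sigma_b=0$. For all $\varepsilon,N>0$ there is $C$ such that, for all $n,d$ and all $a,b\in\mathbb S$,*
$$
\sup_{L\ge n^{4/5}}\ \mathbb P\Big(\big|c^L_{ab}-h(c^1_{ab})^2\big|>n^{-1/8+\varepsilon}\Big)\le Cn^{-N}.
$$

By a union bound, the estimate holds simultaneously on any data set of size polynomial in $n$.

*Example.* For $\phi_0=\mathrm{ReLU}$, the limit is arbitrarily close to the square of the one-layer ReLU kernel. The Gaussian kernel $e^{-t(1-c)}$ and the Laplace kernel $e^{-t\sqrt{1-c}}$ have square roots in $\mathcal K$, so they can be approximated too.

The network first works in rounds. Each round amplifies one sample of the noise and writes it as a digit of the log-variance. The size of the samples reveals the width, which lets the network stop after about $n^{1/4}$ rounds. It then becomes a slowly contracting linear network whose offsets are read from the stored digits. We now define $\phi$, in terms of a large integer $j_0$.

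**Rounds.** Divide the layers $l\ge2$ into consecutive rounds $j=j_0,j_0+1,\dots$. Let $T_j=\lceil j^2\log^2j\rceil$. Each layer has an exponent $p_l$, and round $j$ consists, in order, of:

- $T_j$ layers with $p_l=e^{-1/j^2}$;
- one *middle* layer with $p_l=1$;
- $T_j$ layers with $p_l=e^{1/j^2}$;
- one *writing* layer with $p_l=1$.

Let $I_j$ be round $j$ without its writing layer. For $l\in I_j$ put $\omega_l=\prod_{l'\in I_j,\,l'>l}p_{l'}$, and define
$$
A_j=e^{T_j/j^2},\qquad V_j^2=\tfrac12\sum_{l\in I_j}\omega_l^2,\qquad\Delta_j=j^{-20}V_j,\qquad D_j=A_j^2.
$$
When $l$ and $j$ appear together, $j$ is the round containing $l$.

**Words.** A digit of round $j$ is an integer $m$ with $(|m|+\frac12)\Delta_j\le D_j$. A word of round $j$ is a sequence $\mathbf m=(m_{j_0},\dots,m_{j-1})$ of digits of the earlier rounds. The word is *complete* if, for some $J<j$,
$$
J^3\sum_{i=j_0}^{J}(i^{-20}m_i)^2\ge1.\tag{3}
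$$
In that case take the least such $J$, and let $u$ be the unit vector in the direction of $(i^{-20}m_i)_{i\le J}$, extended by zeros. Set
$$
\gamma=J^{-3},\qquad\beta_l=\sqrt2\sum_iu_i\cos(l/i),\tag{4}
$$
except that $\beta_l$ is replaced by $J^{-2}$ whenever its modulus is smaller than $J^{-2}$. The pair $(l,\mathbf m)$ is *reading* if $\mathbf m$ is complete and $l$ is at or after the middle layer of round $J+1$.

**Windows.** Let $H_l=(l+j_0)!$ and $S_l=e^{l+j_0}$. Rank the words of each round in increasing lexicographic order, starting from $1$, and put
$$
t_{l,\mathbf m}=-2H_l+\big(\operatorname{rank}(\mathbf m)-\tfrac12\big)S_l.
$$
There are at most $\prod_{j_0\le i<j}D_i\le e^l$ words of round $j$. For large $j_0$ we have $S_l\ge3D_j$ and $e^lS_l\le H_l$. The windows $[t_{l,\mathbf m}-D_j,\ t_{l,\mathbf m}+D_j]$ therefore lie in $[-2H_l,-H_l]$, and they are pairwise disjoint over all layers and words.

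**Pieces.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The piece with centre $t$, radius $R$, profile $\psi$ and target $t'$ is the function
$$
x\longmapsto e^{t'}\,\psi(e^{-t}x)\,\chi\big(R-\big|\log|x|-t\big|\big).
$$
Its *core* is the set where $|\log|x|-t|\le R-1$. Each pair $(l,\mathbf m)$ contributes the following pieces.

| Type of $(l,\mathbf m)$ | Centre | Radius | Profile | Target |
|---|---|---|---|---|
| not reading, $l\in I_j$ | $t_{l,\mathbf m}$ | $D_j$ | $\psi_{p_l}(z)$ | $t_{l+1,\mathbf m}$ |
| not reading, $l$ writing (one piece per digit $m$) | $t_{l,\mathbf m}+m\Delta_j$ | $\Delta_j/2$ | $z$ | $t_{l+1,(\mathbf m,m)}$ |
| reading | $t_{l,\mathbf m}$ | $D_j$ | $\sqrt{1-\gamma}\,z+\sqrt\gamma\,\beta_l$ | $t_{l+1,\mathbf m}$ |

In the last row, a zero is appended to $\mathbf m$ when $l$ is a writing layer.

Finally, let $\phi_1(x)=\phi_0(x)\chi(2|x|/\delta'-1)$. By (1), we can choose $\delta'\le\delta$ so small that $\|f_{\phi_1}-f_{\phi_0}\|_\infty\le\delta/2$. Define
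$$
\sigma_w=e^{t_{2,\emptyset}}/\|\phi_1\|_2,\qquad\Phi=\sigma_w\phi_1+\text{(sum of all pieces)},\qquad\phi=\Phi/\sigma_w.\tag{5}
$$

## 4 Consequences for priors and gradients

Since $2(1-c^L_{ab})$ is the squared distance between the normalized features of $a$ and $b$, the next result describes which geometries can be carried to unlimited depth.

**Proposition 3.** *(i) For every $\kappa\in\mathcal K$ and $\delta>0$ there are $\phi\in C_c^\infty(\mathbb R)$ and $\sigma_w,\alpha>0$ such that, with $\sigma_b=0$, for every $N$,*
$$
\sup_{a,b\in\mathbb S}\ \sup_{L\ge n^{4/5}}\mathbb P\Big(\big|\alpha(1-c^L_{ab})-\big(1-\kappa(c^1_{ab})\big)\big|>\delta\Big)=O(n^{-N}).
$$

*(ii) In the setting of Proposition 2, let $n\to\infty$ with arbitrary depths $L\ge n^{4/5}$. Then $g^L_1(\cdot)$ converges in finite-dimensional distributions to the centred Gaussian process on $\mathbb S$ with covariance $h(c^1_{ab})^2$.*

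For $\kappa(c)=c$, part (i) says that the network approximately preserves all distances up to a common factor. Up to this factor, it realizes the identity correlation map sought by Hayou et al. (2018), at depths where linear networks have collapsed.

We now turn to back-propagation. The tangent kernel (Jacot et al., 2018) of the normalized output is
$$
\Theta^L_{ab}=\sum_{l=1}^L\big\langle\nabla_{G^l}\,g^L_1(a),\ \nabla_{G^l}\,g^L_1(b)\big\rangle.
$$
For ReLU networks, the relative fluctuations of the usual tangent kernel grow exponentially in $L/n$ (Hanin and Nica, 2020). Here the kernel concentrates.

**Proposition 4.** *For the network defined by (5) with $\sigma_b=0$, all $a,b\in\mathbb S$ and all $\eta>0$,*
$$
\lim_{n\to\infty}\ \sup_{L\ge n^2}\ \mathbb P\Big(\big|n^{-3/4}\Theta^L_{ab}-h(c^1_{ab})^2\big|>\eta\Big)=0.
$$

The full gradient thus neither vanishes nor explodes with depth. It is carried by roughly the last $n^{3/4}$ layers.

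## 5 Conclusion and Discussion

The degeneracy of correlations is not forced by depth, finite width and i.i.d. Gaussian weights. Any general theorem asserting it when $L/n\to\infty$ needs a hypothesis beyond smoothness and boundedness of the activation. For Bayesian networks, one fixed activation and a single normalization at the output give a non-degenerate Gaussian limit at every large depth.

These are existence results, and the activation is unsuitable for numerical use. Its variances decay faster than exponentially, and the constants are very large. We do not know the optimal exponent in Proposition 2. We also do not know whether the factor $\alpha$ in Proposition 3 can be taken equal to $1$.

## A Proofs

### A.1 Stable variances and power activations: proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* We use Doeblin's coupling. If the eigenvalues of $Q$ lie in $[1/M,M]$, the density of $\mathcal N(0,Q)$ is at least $M^{-2}$ times that of $\mathcal N(0,I/M)$. The matrix $Q^{l+1}$ is a fixed function of $n$ independent draws from $\mathcal N(0,Q^l)$.

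We can therefore couple the two chains so that they merge with probability at least $M^{-2n}$ whenever both satisfy the eigenvalue bound, and then stay equal. The probability $\pi_l$ that they differ satisfies $\pi_{l+1}\le\pi_l-M^{-2n}(\pi_l-2\eta)$. Iterating gives the claim. ∎

*Proof of Lemma 1.* The map $p\mapsto\psi_p(Z)$ is Lipschitz into $L^4$, and $\psi_1(z)=z$. Since $\operatorname{Cov}(Z^2,Z_c^2)=2c^2$, part (ii) follows.

Write $f_{\psi_p}(c)=\sum_ka_kc^k$. Then $a_0=0$ and $\sqrt{a_1}=1-\frac12\|\psi_p-\psi_1\|_2^2$. Moreover,
$$
\sum_kka_k=\mathbb E[\psi_p'(Z)^2]=\frac{p^2}{2p-1}=1+\frac{(p-1)^2}{2p-1}.
$$
Hence $|f'_{\psi_p}-1|\le(1-a_1)+\sum_{k\ge2}ka_k\le C(p-1)^2$. Integrating from $0$ completes (i). ∎

### A.2 The activation function and its infinite-width limit

In this subsection $j_0$ is large, and constants do not depend on it. Summing geometric series gives
$$
A_j\asymp e^{\log^2j},\qquad V_j\asymp jA_j,\qquad\Delta_j\asymp j^{-19}A_j.\tag{6}
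$$
These sequences grow faster than any power of $j$. Round $j$ ends before layer $Cj^3\log^2j$, so $l\le j^4$ and $\log H_{l+1}\le j^4$.

The product of the exponents over round $j$ equals $1$. It is at most $1$ over an initial segment of the round, and at most $A_j$ over any segment.

Let $t_l$ denote $t_{l,\mathbf m}$ for the word with all digits zero, and set $t_1=0$. At this scale the network sees the activation
$$
\Psi_l(z)=e^{-t_{l+1}}\Phi(e^{t_l}z).
$$

**Lemma 2.** *The function $\phi$ is Lipschitz and satisfies Proposition 2(i). Also $\big\|\Psi_1-\phi_1/\|\phi_1\|_2\big\|_\infty\le Ce^{-H_2}$. Uniformly in $|\rho|\le1$, for every $k\ge1$,*
$$
\|\Psi_l(e^\rho Z)\|_k+\|\Psi_l'(e^\rho Z)\|_4\le C_k\quad(l\ge1),
$$
$$
\|\Psi_l(e^\rho Z)-\psi_{p_l}(e^\rho Z)\|_2\le Ce^{-\Delta_j/6}\quad(l\ge2).
$$

*Proof.* Reading profiles satisfy $\sqrt\gamma|\beta_l|\le1$. On any piece of layer $l$ with target $t'$, we therefore have
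$$
|x|^k|\Phi^{(k)}(x)|\le C_ke^{t'+2D_j}.\tag{7}
$$
Since $|x|\ge e^{-2H_l}$, $t'\le-H_{l+1}$ and $2D_j\le H_l$, it follows that
$$
|\Phi^{(k)}(x)|\le C_k\exp\big(-H_{l+1}+(2k+1)H_l\big).\tag{8}
$$
As $H_{l+1}/H_l\to\infty$, every derivative of the sum of the pieces vanishes faster than any power of $|x|$ at $0$. This sum is thus smooth. It is supported in $|x|\le e^{-H_2}<\delta'/2$. This proves the claims on $\phi$. The bound on $\Psi_1$ follows from (8) with $k=0$.

For $l\ge2$ we claim:

- (a) $\Psi_l(z)=\psi_{p_l}(z)$ when $|\log|z||\le\Delta_j/3$;
- (b) $|\Psi_l'(z)|\le C|z|^{-1/10}$ when $0<|z|\le1$;
- (c) $|\Psi_l'(z)|\le Ce^{2H_{l+1}}$ everywhere.

Property (a) holds by construction. Property (c) holds because $|\Phi'|\le C$.

Property (b) is immediate on the piece centred at $t_l$. On a piece of a later layer $l'$, (8) gives $|\Psi_l'|\le C\exp(-H_{l'+1}+5H_{l'})\le C$. The remaining pieces met by $|z|\le1$ belong to layer $l$. Each comes either from a word ranked $i\ge1$ places below the zero word, or from a negative digit of the zero word, in which case we set $i=0$. Appending digits preserves the lexicographic order, so the target is at most $t_{l+1}-\max(i,1)S_{l+1}$. By (7),
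$$
|\Psi_l'|\le C\exp\big(3D_j+iS_l-\max(i,1)S_{l+1}\big)\le C.
$$
This proves (b). Since $\Psi_l(0)=0$, it also gives $|\Psi_l|\le C$ on $[-1,1]$.

The event $|e^\rho Z|<e^{-\Delta_j/3}$ has probability at most $Ce^{-\Delta_j/3}$. The event $|e^\rho Z|>e^{\Delta_j/3}$ contributes at most
$$
C_k\exp\big(2H_{l+1}-c_ke^{2\Delta_j/3}\big)\le C_k'e^{-\Delta_j}
$$
to the $L^k$ norms of $\Psi_l$, $\Psi_l'$ and $\psi_{p_l}$. Here we used (c), (6) and $\log H_{l+1}\le j^4$. Together with (a) and (b), this proves both estimates. ∎

The infinite-width recursion starts from $\bar\rho_1=0$ and $\bar c^1=c$, and reads
$$
e^{\bar\rho_{l+1}}=\|\Psi_l(e^{\bar\rho_l}Z)\|_2,\qquad\bar c^{l+1}=f_{\Psi_l(e^{\bar\rho_l}\,\cdot\,)}(\bar c^l).
$$

**Lemma 3.** *For large $j_0$, we have $|\bar\rho_l|\le\frac12$ for all $l$. There is $h\in\mathcal K$ satisfying Proposition 2(ii) such that, for $l\ge2$ and uniformly in $c$,*
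$$
|\bar c^{l+1}-f_{\psi_{p_l}}(\bar c^l)|\le Ce^{-\Delta_j/6},\qquad|\bar c^l-h(c)|\le Cj^{-1}\log^2j.
$$

*Proof.* As long as $|\bar\rho_l|\le1$, Lemma 2 gives $|\bar\rho_{l+1}-p_l\bar\rho_l|\le Ce^{-\Delta_j/6}$ for $l\ge2$. An error made in round $i$ is never multiplied by more than $A_i$. By induction,
$$
|\bar\rho_l|\le Ce^{-H_2}+C\sum_{i\ge j_0}T_iA_ie^{-\Delta_i/6}\le\tfrac12.
$$
The first estimate now follows from (1) and Lemma 2.

By Lemma 1, the sum of $|\bar c^{l+1}-\bar c^l|$ over round $j$ is at most $Cj^{-2}\log^2j$. Thus $\bar c^l$ converges uniformly, at the stated rate, to a limit $h$. This limit belongs to $\mathcal K$, which is closed under composition and uniform limits. Finally, $\|h-f_{\phi_1}\|_\infty\le Cj_0^{-1}\log^2j_0\le\delta/2$. ∎

### A.3 Propagation to every depth: proof of Proposition 2

Fix $j_0$ as above. It remains to prove (iii). We may assume that $n$ is large and that $\varepsilon<1/100$. All estimates are uniform in $d$ and in the inputs, and we abbreviate $h(c^1_{ab})$ to $h$.

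An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-N})$ for every $N$. We write $X\prec x$, or $X=O_\prec(x)$, if $\|X\|_k\le C_{k,\eta}n^\eta x$ for all $k\ge1$ and $\eta>0$. This implies $|X|\le n^\varepsilon x$ w.o.p.

We use Burkholder's inequality in the following form. For martingale differences $X_l$ and $k\ge2$,
$$
\Big\|\sum_lX_l\Big\|_k^2\le C_k\sum_l\|X_l\|_k^2.\tag{9}
$$

**Step 1: the first layers.** Let $j_1$ be the first round with $\Delta_j\ge\log^3n$, and let $l_1$ be its first layer. By (6), $\log j_1=O(\sqrt{\log\log n})$, so $l_1=o(\log n)$. Also $\Delta_j\ge c\log^3n$ for all $j\ge j_1$.

For $l\le l_1$, put $\rho_l(a)=\frac12\log q^l_a-t_l$. Then, for $l<l_1$,
$$
e^{\rho_{l+1}(a)+\rho_{l+1}(b)}c^{l+1}_{ab}=\frac1n\sum_i\Psi_l\big(e^{\rho_l(a)}g^l_i(a)\big)\,\Psi_l\big(e^{\rho_l(b)}g^l_i(b)\big),
$$
and likewise for $(a,a)$ and $(b,b)$. Suppose that $|\rho_l(a)|,|\rho_l(b)|\le1$. By Lemma 2 and (9), these averages are w.o.p. within $n^{-2/5}$ of their conditional means.

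These means are Lipschitz in $(\rho_l(a),\rho_l(b),c^l_{ab})$, uniformly in $l$. Indeed, the derivatives in $\rho$ are controlled by $\|Z\Psi_l'(e^\rho Z)\|_2$. Gaussian integration by parts controls the derivative in $c$ by $\|\Psi_l'(e^\rho Z)\|_2$. Induction on $l$ gives, w.o.p.,
$$
|\rho_l(a)-\bar\rho_l|+|\rho_l(b)-\bar\rho_l|+|c^l_{ab}-\bar c^l|\le C^{l_1}n^{-2/5}\le n^{-1/3}\qquad(l\le l_1).\tag{10}
$$
From now on we condition on $\mathcal F_{l_1-1}$ and assume (10).

**Step 2: an auxiliary network.** Let $j_2=\lceil2n^{1/4}\rceil$, and let $l_2\le Cn^{3/4}\log^2n$ be the last layer of round $j_2$. For each input, start from $\hat g^{l_1}=g^{l_1}$ and define, for $l_1\le l\le l_2$,
$$
\hat g^{l+1}=G^{l+1}\frac{\psi_{p_l}(\hat g^l)}{|\psi_{p_l}(\hat g^l)|},\qquad\xi_l=\frac1n|\psi_{p_l}(\hat g^l)|^2-1,\qquad\zeta_l=\tfrac12\log(1+\xi_l).
$$
For a single input, the vectors $\hat g^l$ are independent standard Gaussian vectors. In particular, the $\zeta_l$ are independent.

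Continue the sequence $\rho_l$ by $\rho_{l+1}=p_l\rho_l+\zeta_l$ for $l\in I_j$. At the writing layer of round $j$, let $m_j$ be the integer nearest to $\rho_l/\Delta_j$, and put $\rho_{l+1}=\rho_l-m_j\Delta_j+\zeta_l$. Set $m_j=0$ for $j<j_1$.

Let $r_j$ be the value of $\rho_l$ at the first layer of round $j$. Its value at the writing layer is then
$$
r_j+V_jY_j,\qquad Y_j=V_j^{-1}\sum_{l\in I_j}\omega_l\zeta_l.\tag{11}
$$

By (9), $\xi_l\prec n^{-1/2}$. Jensen's inequality gives $\frac1n\sum_i\log|\psi_{p_l}(\hat g^l_i)|\le\zeta_l\le\xi_l/2$, so $\zeta_l$ has bounded moments of every order. Expanding the logarithm on the event $|\xi_l|\le\frac12$, we obtain $\zeta_l-\xi_l/2\prec1/n$.

Let $v$ be a deterministic vector supported in one round, with Euclidean norm $|v|$. Since $T_j\prec n^{1/2}$,
$$
\sum_lv_l\xi_l\prec n^{-1/2}|v|,\qquad\sum_lv_l(\zeta_l-\xi_l/2)\prec n^{-3/4}|v|.\tag{12}
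$$
In particular, $Y_j\prec n^{-1/2}$.

**Step 3: the true network writes these digits.** Fix one input, and let $\mathbf m$ be the word of digits produced before layer $l$. We claim that w.o.p.
$$
q^l=e^{2(t_{l,\mathbf m}+\rho_l)},\qquad g^l=\hat g^l\tag{13}
$$
for $l_1\le l\le l_2$, up to and including the first layer at which $(l,\mathbf m)$ is reading. By (2) and induction, it suffices to check that at each earlier layer all coordinates of $y^l$ lie in the core of the intended piece.

W.o.p., for all indices in range,
$$
\big|\log|\hat g^l_i|\big|\le\log^2n,\qquad|\zeta_l|\le1,\qquad|Y_j|\le n^{-1/2+\varepsilon}.
$$
Then $|r_j|\le C\Delta_j$, and throughout round $j$ we have $|\rho_l|\le C\Delta_j+3T_jA_j\le D_j/2$. This settles the layers of $I_j$, and shows that $m_j$ is an admissible digit.

At the writing layer, we also need $r_j+V_jY_j$ to be at distance at least $1+\log^2n$ from $\Delta_j(\mathbb Z+\frac12)$. There are two cases.

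*Case $j\le n^{1/43}$.* If all earlier digits vanish, then
$$
|r_j+V_jY_j|\le1+j+CjV_jn^{-1/2+\varepsilon}\le\Delta_j/4,
$$
because $j^{21}n^{-1/2}\le n^{-1/86}$. By induction, all these digits vanish, and the distance condition holds.

*Case $j>n^{1/43}$.* Condition on all the $\zeta_l$ except that of the middle layer of round $j$. This one has coefficient $A_j$ in $r_j+V_jY_j$. Its density is proportional to $\exp(nx-ne^{2x}/2)$, so it is unimodal, with maximum at most $C\sqrt n$. Any unimodal density $\pi$ satisfies $\sum_{k\in\mathbb Z}\pi(x+k\Delta)\le\max\pi+1/\Delta$. The distance condition therefore fails with probability at most
$$
2(1+\log^2n)\big(C\sqrt n/A_j+1/\Delta_j\big).
$$
By (6), this is smaller than any power of $1/n$. The claim (13) follows.

**Step 4: the digits estimate $h^2$.** Let $\hat c^l$ be the correlation of $\hat g^l_i(a)$ and $\hat g^l_i(b)$ given $\mathcal F_{l-1}$. Then $\hat c^{l+1}$ is the cosine of the angle between $\psi_{p_l}(\hat g^l(a))$ and $\psi_{p_l}(\hat g^l(b))$.

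Expand this cosine to first order in the three empirical averages that define it. Since a cosine is bounded, the remainder is everywhere at most a constant times the sum of their squared deviations. Thus
$$
\hat c^{l+1}=f_{\psi_{p_l}}(\hat c^l)+\mu_l+O_\prec(1/n),
$$
with martingale differences $\mu_l\prec n^{-1/2}$.

Put $e_l=\hat c^l-\bar c^l$. Lemmas 1 and 3, together with (9) and (10), give
$$
\|e_l\|_k\le C_{k,\eta}n^\eta\Big(n^{-1/3}+\sqrt{l_2/n}+l_2/n\Big)+C\sum_{l_1\le l'<l}(p_{l'}-1)^2\|e_{l'}\|_k.
$$
As $\sum_l(p_l-1)^2<\infty$, Gronwall's lemma yields $e_l\prec n^{-1/8}$. By Lemma 3,
$$
\hat c^l-h\prec n^{-1/8}+1/j.\tag{14}
$$

Let $Y_j^\circ=(2V_j)^{-1}\sum_{l\in I_j}\omega_l\xi_l$. By (12), $Y_j-Y_j^\circ\prec n^{-3/4}$. The variables $\xi_l(a)$ and $\xi_l(b)$ are martingale differences for the same filtration, and Lemma 1(ii) gives
$$
n\,\mathbb E[\xi_l(a)\xi_l(b)\mid\mathcal F_{l-1}]=2(\hat c^l)^2+O(j^{-2}).
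$$
Recall that $\sum_{l\in I_j}\omega_l^2=2V_j^2$. By (14), the conditional mean of $nY_j^\circ(a)Y_j^\circ(b)$ given the earlier rounds is $h^2+O_\prec(n^{-1/8}+1/j)$. Applying (9) across rounds, and using $j_1\prec1$, we obtain
$$
n\sum_{j=j_1}^JY_j(a)Y_j(b)=Jh^2+O_\prec(n^{1/8})\qquad(J\le j_2).
$$

We now replace $Y_j$ by its recorded value $j^{-20}m_j$. On the event of Step 3, this value is zero for $j\le n^{1/43}$. For larger $j$, (11) shows that it is within $Cj^{-20}$ of $Y_j$. The replacement therefore changes the left-hand side by at most
$$
C\big(n^{1/43+2\varepsilon}+n^{1/2+\varepsilon-19/43}+n^{1-39/43}\big)\le n^{1/8}.
$$
Put $\Sigma_J(a,b)=\sum_{j\le J}j^{-40}m_j(a)m_j(b)$. We have shown that w.o.p.
$$
|n\Sigma_J(a,b)-Jh^2|\le n^{1/8+\varepsilon}\qquad\text{for all }J\le j_2.
$$
The same holds for $(a,a)$ and $(b,b)$, with $1$ in place of $h^2$.

Let $J_a,J_b$ be the first rounds at which the two words satisfy (3), and let $u_a,u_b$ be the associated unit vectors. It follows that w.o.p.
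$$
|J_a-n^{1/4}|+|J_b-n^{1/4}|\le Cn^{1/8+\varepsilon},\tag{15}
$$
$$
\langle u_a,u_b\rangle=\frac{\Sigma_{\min(J_a,J_b)}(a,b)}{\sqrt{\Sigma_{J_a}(a,a)\,\Sigma_{J_b}(b,b)}}=h^2+O(n^{-1/8+\varepsilon}).\tag{16}
$$

Input $a$ starts reading at the middle layer $\tau_a\le l_2$ of round $J_a+1$. At the middle layer of any round $j\le j_2$, (12) gives $\rho_l=r_j/A_j+O_\prec(n^{-1/4})$. Since $|r_j|/A_j\le Cj^{-19}$, we have $|\rho_{\tau_a}(a)|\le1$ w.o.p. The same holds for $b$.

**Step 5: reading the digits.** Let $\gamma_a$ and $\beta_l(a)$ be given by (4) for the word of $a$, and put $\lambda_a=\sqrt{1-\gamma_a}$. By (15), $\gamma_a\sim n^{-3/4}$. Start from $x^{\tau_a}(a)=e^{-t_{\tau_a,\mathbf m}}y^{\tau_a}(a)$, and define for all $l\ge\tau_a$
$$
z^{l+1}(a)=\lambda_ax^l(a)+\sqrt{\gamma_a}\,\beta_l(a)\mathbf 1,\qquad x^{l+1}(a)=n^{-1/2}G^{l+1}z^{l+1}(a).\tag{17}
$$
Do the same for $b$. Let $K^l_{ab}$ be the covariance of $x^l_i(a)$ and $x^l_i(b)$ given $\mathcal F_{l-1}$. With $\lambda=\lambda_a\lambda_b$ and $\gamma=\sqrt{\gamma_a\gamma_b}$,
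$$
K^{l+1}_{ab}=\frac1n\langle z^{l+1}(a),z^{l+1}(b)\rangle=\lambda K^l_{ab}+\gamma\beta_l(a)\beta_l(b)+\nu_l.
$$
The $\nu_l$ are martingale differences, and
$$
\|\nu_l\|_k\le C_kn^{-1/2}\big(1+\|K^l_{aa}\|_k+\|K^l_{bb}\|_k\big).
$$

Suppose that both inputs are reading at layer $s$, that (15) holds, and that $K^s_{aa},K^s_{bb}\le8$. We claim that, conditionally on $\mathcal F_{s-1}$ and uniformly in $L\ge s$,
$$
K^L_{ab}=\lambda^{L-s}K^s_{ab}+(1-\lambda^{L-s})\langle u_a,u_b\rangle+O_\prec(n^{-1/8}).\tag{18}
$$

Consider first the deterministic sum $\gamma\sum_{l=s}^{L-1}\lambda^{L-1-l}\beta_l(a)\beta_l(b)$. The replacement of small values in (4) changes it by $O(n^{-3/8})$. Without that replacement,
$$
\beta_l(a)\beta_l(b)=\sum_{i,i'}u_{a,i}\,u_{b,i'}\Big[\cos\Big(\frac li-\frac l{i'}\Big)+\cos\Big(\frac li+\frac l{i'}\Big)\Big].
$$
For $0<|\theta|\le\pi$, summing a geometric series gives $|\sum_l\lambda^{L-1-l}\cos(l\theta)|\le C/|\theta|$. Moreover,
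$$
\Big|\frac1i-\frac1{i'}\Big|\ge\frac{|i-i'|}{j_2^2},\qquad\frac1i+\frac1{i'}\ge\frac2{j_2}.
$$
The non-zero frequencies thus form a symmetric matrix whose absolute row sums are at most $C\gamma j_2^2\log j_2$. Since $u_a$ and $u_b$ are unit vectors, they contribute $O(n^{-1/4}\log n)$.

The zero frequencies contribute $\langle u_a,u_b\rangle(1-\lambda^{L-s})\gamma/(1-\lambda)$. By (15),
$$
\frac{\gamma}{1-\lambda}=\frac{2\sqrt{\gamma_a\gamma_b}}{\gamma_a+\gamma_b}+O(\gamma)=1+O(n^{-1/4+2\varepsilon}).
$$
This gives the main term of (18).

For the noise, let $M_L=\max_{s\le l\le L}(\|K^l_{aa}\|_k+\|K^l_{bb}\|_k)$, which is finite. By (9),
$$
\Big\|\sum_{l=s}^{L-1}\lambda^{L-1-l}\nu_l\Big\|_k\le C_k(n\gamma)^{-1/2}(1+M_L)\le C_k'n^{-1/8}(1+M_L).
$$
Applying these estimates to $(a,a)$ and $(b,b)$ gives $M_L\le C+2C_k'n^{-1/8}(1+M_L)$. For large $n$, $M_L$ is therefore bounded independently of $L$. This proves (18).

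Apply (18) first to the pair $(a,a)$ with $s=\tau_a$. This is legitimate because $\tau_a$ and the word of $a$ are determined before layer $\tau_a$. Since $K^{\tau_a}_{aa}\in[e^{-2},e^2]$, w.o.p.
$$
K^l_{aa}\in[1/8,\,8]\qquad(\tau_a\le l\le l_2+1).\tag{19}
$$
The same holds for $b$.

Now apply (18) with $s=l_2+1$. For $L\ge n^{4/5}$ we have $\lambda^{L-s}\le\exp(-cn^{1/20})$. By (16), for each such $L$, w.o.p. and with constants independent of $L$,
$$
|K^L_{ab}-h^2|+|K^L_{aa}-1|+|K^L_{bb}-1|\le Cn^{-1/8+\varepsilon}.\tag{20}
$$

**Step 6: the digits are never lost.** We show that w.o.p.
$$
\big|\log|x^l_i(a)|\big|\le3(n+l)\qquad\text{for all }i\le n\text{ and all }l\ge\tau_a.\tag{21}
$$
The second moments of $x^l_i(a)$ are bounded by Step 5. Hence $|x^l_i(a)|>e^{n+l}$ has probability at most $Ce^{-2(n+l)}$.

For the lower bound, let $X$ be a centred Gaussian variable of any variance. Its density at $x\ne0$ is at most $1/(|x|\sqrt{2\pi e})$. Consequently,
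$$
\mathbb P(|X+v|\le\eta|v|)\le\eta\qquad(v\ne0,\ \eta\le\tfrac12).
$$
We apply this to $z^{l+1}_1(a)$ with $v=\sqrt{\gamma_a}\beta_l(a)$, which satisfies $|v|\ge n^{-2}$. It gives
$$
\sqrt{K^{l+1}_{aa}}\ge n^{-1/2}|z^{l+1}_1(a)|\ge n^{-3}e^{-(n+l)}
$$
outside an event of probability $e^{-(n+l)}$. Also, $|x^l_i(a)|\ge e^{-(n+l)}\sqrt{K^l_{aa}}$ outside an event of probability $e^{-(n+l)}$. Summing over $i$ and $l$ proves (21).

In these layers $j\ge n^{1/4}/2$ and $l\le j^4$, so $3(n+l)<D_j-1$. By induction, every coordinate of $y^l(a)$ lies in the core of its reading piece, and
$$
y^l(a)=e^{t_{l,\mathbf m}}x^l(a)\qquad\text{for all }l\ge\tau_a,
$$
where $\mathbf m$ is the word of $a$ padded with zeros. The same holds for $b$.

Hence, w.o.p., $c^L_{ab}=K^L_{ab}/\sqrt{K^L_{aa}K^L_{bb}}$ for all $L>l_2$. Since $\varepsilon$ is arbitrary, (20) proves (iii). ∎

### A.4 Priors and gradients: proofs of Propositions 3 and 4

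*Proof of Proposition 3.* (i) Assume $\delta\le1$. Let $\theta=\delta/4$, $\alpha=1/(2\theta)$ and $h_0=1-\theta(1-\kappa)\in\mathcal K$. Then
$$
|\alpha(1-h_0^2)-(1-\kappa)|=\tfrac\theta2(1-\kappa)^2\le2\theta.
$$
The space $C_c^\infty$ is dense in $L^2$ of the Gaussian measure. By (1) and Proposition 2, we can therefore choose $\phi\in C_c^\infty$ with $\|h-h_0\|_\infty\le\theta^2$. This adds an error $\alpha|h^2-h_0^2|\le\theta$. The remaining error $\alpha|c^L_{ab}-h^2|$ is at most $\theta$ w.o.p.

(ii) Given $\mathcal F_{L-1}$, the process $g^L_1$ is centred Gaussian with covariance $c^L_{ab}$. This covariance converges in probability to $h(c^1_{ab})^2$, so the characteristic functions converge. ∎

*Proof of Proposition 4.* Let $s=l_2+1$. On the events of Section A.3, the derivatives of $\Phi$ at the pre-activations of layers $l\ge s$ are those of the affine profiles. We may therefore differentiate through (17), treating the centres as constants. Since $g^L_1(a)=x^L_1(a)/\sqrt{K^L_{aa}}$,
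$$
\nabla g^L_1(a)=(K^L_{aa})^{-1/2}\,\nabla x^L_1(a)-\tfrac12x^L_1(a)(K^L_{aa})^{-3/2}\,\nabla K^L_{aa}.\tag{22}
$$
Here $K^L_{aa}\to1$ in probability and $x^L_1(a)$ is tight. Write $P_{l',l}=\prod_{i=l+1}^{l'}n^{-1/2}G^i$, with later layers on the left. All limits below are uniform in $L\ge n^2$.

*The main term.* We have
$$
\sum_{l>s}\big\langle\nabla_{G^l}x^L_1(a),\nabla_{G^l}x^L_1(b)\big\rangle=\sum_{l=s+1}^L\lambda^{L-l}\,|P_{L,l}^\top e_1|^2\,K^l_{ab},
$$
where $e_1$ is the first basis vector. The variable $|P_{L,l}^\top e_1|^2$ is a product of $L-l$ independent chi-square variables with $n$ degrees of freedom, each divided by $n$. It has mean $1$ and variance $(1+2/n)^{L-l}-1$.

We have $1-\lambda\sim n^{-3/4}\gg1/n$. By (16), (18) and the Cauchy–Schwarz inequality, the sum divided by $n^{3/4}$ converges to $h^2$ in probability.

*The normalization term.* For $s<l<L$,
$$
|\nabla_{G^l}K^L_{aa}|^2\le\frac4nK^L_{aa}K^l_{aa}\,\lambda_a^{2(L-l)}\,\|P_{L-1,l}\|_{\rm op}^2.
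$$
Let $R$ be positive semidefinite and $R'=GRG^\top/n$, with $G$ standard Gaussian. Wick's formula gives
$$
\mathbb E\operatorname{tr}R'^2=\Big(1+\frac1n\Big)\operatorname{tr}R^2+\frac1n(\operatorname{tr}R)^2,\qquad\mathbb E(\operatorname{tr}R')^2\le\Big(1+\frac2n\Big)(\operatorname{tr}R)^2.
$$
By induction, a product $P$ of $i$ factors satisfies $\mathbb E\|P\|_{\rm op}^4\le n(i+1)(1+2/n)^i$. Hence $\sum_{l>s}|\nabla_{G^l}K^L_{aa}|^2$ is bounded in probability by a multiple of
$$
n^{-1/2}\sum_{i\ge1}\sqrt i\,e^{-c\gamma_ai}=O(n^{5/8})=o(n^{3/4}).
$$

*The early layers.* Put $\vartheta_l=\max_i|\Phi'(y^l_i(a))|\,(q^l_a/q^{l+1}_a)^{1/2}$. With probability tending to one, $\vartheta_l\le e^{\log^2n}$ for all $l<s$:

- For $l<l_1$, this follows from (10) and the fourth moment bound of Lemma 2.
- For $l_1\le l<\tau_a$, we have $\vartheta_l=e^{-\zeta_l}\max_i|\psi_{p_l}'(g^l_i)|$, and Step 3 applies.
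- For $\tau_a\le l<s$, it follows from (19).

Also $\|n^{-1/2}G^l\|_{\rm op}\le3$ for $2\le l\le s$, w.o.p. By the chain rule, the Jacobian of $x^s(a)$ with respect to $(G^1,\dots,G^s)$ has norm at most $\exp(Cs\log^2n)\le e^n$.

To reach $x^L$ or $z^L$, this Jacobian is multiplied by $\lambda_a^{L-s}\le e^{-cn^{5/4}}$ and by a product $P$ with $\mathbb E\|P\|_{\rm op}^2\le n$. The layers $l\le s$ therefore contribute $o(1)$ to (22), in probability.

Combining the three estimates with the Cauchy–Schwarz inequality completes the proof. ∎
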